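\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Minimax Sample Complexity of Transfer Learning\\ via Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the optimal transport model of transfer learning, the target model is a known pretrained model composed with unknown transport maps on its input and output. For $\alpha$-smooth input densities in dimension $d\ge3$, Cao, Guo, Tang and Wang gave the error bound $m^{-(\alpha+1)/(2\alpha+d)}$ for $m$ samples. Under standard regularity of the input map, we determine the minimax rate of this model for every number $m$ of labels, every number $n\ge m$ of inputs and every noise level $\sigma\in[0,1]$. With noise-free labels and $n=m$, the optimal exponent is
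\[
\min\Big\{\frac{\alpha+1}{d},\ \frac{2\alpha+1}{2\alpha+d},\ \frac12+\frac1d\Big\},
\]
which exceeds the earlier one for every $\alpha>0$. With a fixed positive noise level it is $\min\{\frac{\alpha+1}{2\alpha+d},\frac13\}$, so the earlier bound extends to noisy labels exactly when $\alpha\le d-3$. Our upper and lower bounds agree up to constants, except for a logarithmic factor when $d=2$ or $d=2\alpha+2$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ransfer} learning reuses a model $f_S$, trained on a source task, for a target task with few labels. One way to do so is to keep $f_S$ fixed and to learn a map $T$ that adapts its input and a map $g$ that adapts its output \cite{CGGR}. The target model is then $f=g\circ f_S\circ T$. Although $f_S$ may be rough, it is known, so the cost of learning $f$ should be governed by the simpler maps $T$ and $g$. This paper computes that cost when both are optimal transport maps.

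\paragraph{Transfer learning and sample complexity.}
Our starting point is the main theorem of Cao, Guo, Tang and Wang \cite{CGTW}. They estimate the two maps separately, each from its marginal distributions. For input densities of class $\C^\alpha$ and $d\ge3$, they bound the $L^2$ error from $m$ samples by
\begin{equation}\label{eq:old}
C\big(m^{-\frac{\alpha+1}{2\alpha+d}}+m^{-\frac12}\big).
\end{equation}
They give no lower bound. Their output map transports onto the law of $f(X_T)$, so estimating it as a transport map calls for noise-free labels. Kim \cite{Kim} studies the same composition with noise-free but unpaired target observations, and controls the error through empirical Wasserstein distances. Rigollet and Stromme \cite{RS} transfer labels through an entropic coupling. Minimax rates are known for other relations between the tasks, including posterior drift \cite{CW}, correction of a black-box predictor \cite{LZ} and covariate shift \cite{Z}. In the last setting, rates that are products of powers of two sample sizes have already been observed.

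In direct learning, noise-free labels give faster rates than noisy ones \cite{KK}, and DeVore et al.\ \cite{DNPPS} describe the transition for Besov balls. Composite regression functions are studied in \cite{JLT,BB}. These works do not use the law of the inputs as information about the regression function.

\paragraph{Statistical optimal transport (OT).}
H\"utter and Rigollet \cite{HR} identified $n^{-(\alpha+1)/(2\alpha+d)}$, up to logarithms, as the minimax rate for estimating a $\C^{\alpha+1}$ transport map from $n$ samples of each marginal. Manole et al.\ \cite{MBNW} attained it with plug-in estimators, building on \cite{NWB}. Their two-sample theorem, on which \eqref{eq:old} rests, concerns densities bounded below on the torus. Balakrishnan and Manole \cite{BM} removed the need for the torus when the map is bi-Lipschitz. Since this rate is optimal for $T$, we look for a gain in the pairing between inputs and labels.

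\paragraph{Our work.}
Put $s=\alpha+1$ and $\kappa_n=n^{-s/(2\alpha+d)}$. Theorem \ref{thm:main} shows that with $m$ labels, $n\ge m$ inputs and noise level $\sigma$, the minimax error has order $r(\kappa_n)$, where
\begin{equation}\label{eq:rate}
r(\kappa)=\min\bigg\{\kappa,\ m^{-\frac sd}+\frac{\kappa^{1-\frac d{2s}}}{\sqrt m}+\Big(\frac{\sigma^2}m\Big)^{\frac s{2s+d}}\bigg\}+m^{-\frac12-\frac1d}+\Big(\frac{\sigma^2}m\Big)^{\frac13}.
\end{equation}
A logarithmic gap remains only if $d=2$ or $d=2s$. The minimum is the cost of the input map, and the last two terms are the cost of the output map. For $\sigma=0$ and $n=m$ this improves \eqref{eq:old} by a power of $m$.

The estimator uses the OT estimate of $T$ only as the center of a prior. For each $t$ it uses the labels to shrink the set on which the prediction error exceeds $t$, and it then merges these predictors. The selection steps adapt the pairwise tests of Le Cam and Birg\'e \cite{Birge} and Catoni's truncation \cite{Catoni}. The merging step is the interval-intersection form of Lepski's method \cite{GN}.

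\paragraph{Organization of the paper.}
Section \ref{sc2} sets up the problem and proves four lemmas. Section \ref{sc3} contains the main theorem, its proof and a discussion of its hypotheses.

\paragraph{Notations.}
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge2$, is compact and convex with volume one, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.
\item $\|u\|_{\C^\lambda}$ is the largest of the sup norms of the derivatives of order at most $k=\lceil\lambda\rceil-1$ and the $(\lambda-k)$-H\"older constants of those of order $k$.
\item $M$ is a fixed constant, large enough in terms of $\Omega$ and $\alpha$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(\Omega,\alpha,M)$.
\item $B(x,\rho)$ is a closed ball. By convexity, $\Omega\cap B(x,\rho)$ contains a ball of radius $c\rho$ whenever $x\in\Omega$ and $\rho\le1$.
\end{itemize}

\section{Problem Setting and Preliminary Analysis}\label{sc2}

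The target input $X_T$ has law $\mu$ on $\Omega$, with a density $p$ satisfying $1/M\le p\le M$. The source input $X_S$ has density $q$ on $\Omega$. The target label satisfies
\[
\E(Y_T\mid X_T)=f(X_T),\qquad \operatorname{Var}(Y_T\mid X_T)\le\sigma^2\le1,\qquad |f|\le M.
\]
The learner knows the pretrained model $f_S$ and the parameters $\Omega,\alpha,M,\sigma$. It observes $m$ copies $(X_i,Y_i)$ of $(X_T,Y_T)$, another $n-m$ copies of $X_T$, and $n$ copies of $X_S$, all independent. The sample sizes of \cite{CGTW} correspond to $n=m$. The norms of $L^2(\mu)$ and $L^2(\Omega)$ are equivalent, and we pass between them freely.

\subsection{Nonparametric Estimation in Direct Learning}

For a ball of $\C^\lambda$ on the cube, with a regular design and Gaussian noise, the minimax error is of order $m^{-\lambda/d}+(\sigma^2/m)^{\lambda/(2\lambda+d)}$ \cite{Stone82,DNPPS}. Our target models are in general only Lipschitz, so the benchmark for direct learning is $\lambda=1$.

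We use two tools from this theory. The first is the entropy bound of Kolmogorov and Tikhomirov \cite[Theorem 2.7.1]{VW}. For $0<\delta\le1$, a ball of $\C^\lambda$ on a bounded convex subset of $\R^k$ with nonempty interior has a $\delta$-net $\mathcal N$ in the sup norm with
\begin{equation}\label{eq:KT}
\log|\mathcal N|\lesssim\delta^{-k/\lambda}.
\end{equation}
The second is a rule for choosing among predictors. It matters below that its remainder tends to zero as $\pi_k\to1$.

\begin{lemma}\label{lem:select}
Let $(F_k)$ be a finite family of bounded functions, with positive weights $\pi_k$ summing to one, and let $w>0$. In each case below there is an index $\hat k$, computed from $m$ labeled pairs, for which the bound holds for every $k$.
\begin{enumerate}
\item If $w\ge3\sigma$, then $\E\,\mu(|F_{\hat k}-f|>5w)\lesssim\mu(|F_k-f|>w)+m^{-1}\log(1/\pi_k)$.
\item If $w\ge\sigma$ and any two of the functions differ by at most $w$ everywhere, then $\E\|F_{\hat k}-f\|^2\lesssim\|F_k-f\|^2+w^2m^{-1}\log(1/\pi_k)$.
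\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that we have statistics $S_{jk}=-S_{kj}$, known numbers $D_{jk}=D_{kj}\ge0$ with $D_{kk}=0$, and numbers $b_k\ge0$, such that
\begin{equation}\label{eq:mgf}
\E e^{S_{jk}}\le e^{b_k-D_{jk}}.
\end{equation}
Say that $j\ne k$ beats $k$ if $S_{jk}\ge\log(\pi_k/\pi_j)$. Let $\rho_k$ be the largest $D_{jk}$ among the $j$ that beat $k$, or zero if there are none. Let $\hat k$ minimize $\rho_k$. In every pair one index beats the other, so $D_{\hat kk}\le\max(\rho_{\hat k},\rho_k)=\rho_k$. Markov's inequality and a union bound give $\Prob(\rho_k>b_k+y)\le(1/\pi_k-1)e^{-y}$ for $y\ge0$. Since $\int_0^\infty\min(1,ze^{-y})\,dy\le2\log(1+z)$, we obtain
\begin{equation}\label{eq:tour}
\E D_{\hat kk}\le b_k+2\log(1/\pi_k).
\end{equation}

For 1), note that a random variable $Z\le1$ satisfies
\begin{equation}\label{eq:vote}
\Prob(Z=-1)\ge\tfrac34\quad\Longrightarrow\quad\E e^{Z/2}\le\tfrac34e^{-1/2}+\tfrac14e^{1/2}\le\tfrac78 .
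\end{equation}
Let $G_{jk}=\{|F_j-F_k|>4w\}$ and $U_k=\{|F_k-f|>w\}$. Put $S_{jk}=\frac12\sum_iZ_i$, where
\[
Z_i=\mathbf 1_{G_{jk}}(X_i)\operatorname{sign}\big(|Y_i-F_k(X_i)|-|Y_i-F_j(X_i)|\big).
\]
If $X_i\in G_{jk}\setminus U_k$ and $|Y_i-f(X_i)|\le w$, then $Z_i=-1$. The second condition has conditional probability at least $8/9$. Hence $\E e^{Z_i/2}\le1-\mu(G_{jk})/8+\mu(U_k)$. Thus \eqref{eq:mgf} holds with $D_{jk}=m\operatorname{vol}(G_{jk})/(8M)$ and $b_k=m\mu(U_k)$. Now use \eqref{eq:tour} and $\{|F_{\hat k}-f|>5w\}\subset G_{\hat kk}\cup U_k$.

For 2), the odd function $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ satisfies $e^{\psi(z)}\le1+z+z^2/2$. Put $\theta=1/(12w^2)$ and $S_{jk}=\sum_i\psi(\theta Z_i)$, where now $Z_i=(Y_i-F_k(X_i))^2-(Y_i-F_j(X_i))^2$. With $u=(F_j-F_k)(X_i)$ and $v=(f-F_k)(X_i)$,
\[
\E(Z_i\mid X_i)=2uv-u^2\le2v^2-\tfrac12u^2,\qquad
\E(Z_i^2\mid X_i)\le u^2\big((2v-u)^2+4\sigma^2\big)\le w^2(8v^2+6u^2).
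\]
So $\E(e^{\psi(\theta Z_i)}\mid X_i)\le1+\theta(3v^2-u^2/4)$. Thus \eqref{eq:mgf} holds with $D_{jk}=m\theta\|F_j-F_k\|^2/(4M)$ and $b_k=3Mm\theta\|F_k-f\|^2$. The triangle inequality and \eqref{eq:tour} finish the proof.
\end{proof}

\subsection{Transfer Learning via Optimal Transport}

We write $T$ and $g$ for the maps called $\mathcal T^{\mathcal X*}_{T\to S}$ and $\mathcal T^{\mathcal Y*}_{S\to T}$ in \cite{CGTW}, and set $h=f_S\circ T$. Recall that $\alpha>0$ and $s=\alpha+1$.

\begin{assump}\label{as:reg}
The functions $f_S:\R^d\to[-M,M]$ and $g:[-M,M]\to[-M,M]$ are $M$-Lipschitz, and $T:\Omega\to\R^d$ satisfies $\|T\|_{\C^s}\le M$.
\end{assump}

A pretrained model given only on $\Omega$ is extended by composing it with the nearest-point projection.

\begin{assump}\label{as:ot}
The densities satisfy $p,q\ge1/M$ and $\|p\|_{\C^\alpha},\|q\|_{\C^\alpha}\le M$. The map $T=\nabla\varphi$, with $\varphi$ convex, is the quadratic optimal transport map from $p$ to $q$.
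\end{assump}

Under both assumptions $DT$ is bounded and $\det DT=p/(q\circ T)\ge M^{-2}$. Hence $cI\preceq DT\preceq CI$, and $T$ is a bi-Lipschitz bijection of $\Omega$.

We first estimate $T$ without labels. The rate and the ideas are those of \cite{HR,NWB,MBNW,BM}. We include a proof because we need a general convex domain and an estimate that is itself smooth.

\begin{lemma}\label{lem:pilot}
Under Assumptions \ref{as:reg} and \ref{as:ot}, there is an estimate $\tilde T$, based on $n\ge3$ inputs from each task, with $\|\tilde T\|_{\C^s}\le M$ and $\E\|\tilde T-T\|^2\lesssim\kappa_n^2$. If $d=2$, replace $\kappa_n$ by $\kappa_n\log n$.
\end{lemma}

\begin{proof}
For $u$ with mean zero let $\|u\|_{-1}=\sup\{\int u\zeta:\|\nabla\zeta\|\le1\}$. Let $(\tilde p,\tilde q,\tilde T=\nabla\tilde\varphi)$ be another triple satisfying the assumptions. The convex conjugates have gradients $T^{-1}$ and $\tilde T^{-1}$ on $\Omega$. The bounds on $D\tilde T$ give $\tilde\varphi(x)+\tilde\varphi^*(y)-x\cdot y\ge c|y-\tilde Tx|^2$ for $x,y\in\Omega$. Take $y=Tx$, use $x\cdot Tx=\varphi(x)+\varphi^*(Tx)$, and integrate against $p$. Adding the same inequality with the triples exchanged yields
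\[
c\|\tilde T-T\|^2\le\int(\tilde\varphi-\varphi)(p-\tilde p)+\int(\tilde\varphi^*-\varphi^*)(q-\tilde q).
\]
Both maps are bi-Lipschitz, so $\|\tilde T^{-1}-T^{-1}\|\lesssim\|\tilde T-T\|$. Therefore
\begin{equation}\label{eq:stab}
\|\tilde T-T\|\lesssim\|\tilde p-p\|_{-1}+\|\tilde q-q\|_{-1}.
\end{equation}

For $j\ge0$, let $\Pi_j$ be the orthogonal projection in $L^2(\Omega)$ onto the functions that are polynomials of degree less than $\alpha$ on each dyadic cube of side $2^{-j}$. Let $\Pi_{-1}$ project onto constants. The Poincar\'e constant of a convex set is at most a constant times its diameter, so $\|\zeta-\Pi_j\zeta\|\lesssim2^{-j}\|\nabla\zeta\|$. Taylor's formula gives $\|p-\Pi_Jp\|\lesssim2^{-J\alpha}$.

Let $\hat p$ estimate $\Pi_Jp$ by empirical coefficients in an orthonormal basis. Then $\int\hat p=1$. Each coefficient has variance at most $M/n$, so $\E\|(\Pi_j-\Pi_{j-1})(\hat p-p)\|^2\lesssim2^{jd}/n$ for $0\le j\le J$. Consequently
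\[
\big(\E\|\hat p-p\|_{-1}^2\big)^{1/2}\lesssim2^{-Js}+n^{-1/2}\sum_{j=0}^J2^{j(d/2-1)}.
\]
For $2^J\asymp n^{1/(2\alpha+d)}$ this is $O(\kappa_n)$, or $O(\kappa_n\log n)$ if $d=2$. Define $\hat q$ likewise. From a countable dense set of admissible triples, choose one that minimizes $\|\tilde p-\hat p\|_{-1}+\|\tilde q-\hat q\|_{-1}$ to within $\kappa_n$, and apply \eqref{eq:stab}.
\end{proof}

The next lemma shows that once $T$ is known to accuracy $\kappa$ in $L^2$, little more information is needed to specify it uniformly to an accuracy $t>\kappa$.

\begin{lemma}\label{lem:code}
Let $t,\kappa\in(0,1]$ and $\|\tilde T\|_{\C^s}\le M$. There is a finite family of maps $T_k$ with positive weights $\pi_k$ summing to one, depending only on $(\tilde T,t,\kappa)$, with the following property. Whenever $\|T\|_{\C^s}\le M$, some $k$ satisfies $\|T_k-T\|_\infty\le t/M$ and
\[
\log\frac1{\pi_k}\lesssim
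\begin{cases}
t^{-d/s},&t\le\kappa,\\
(\kappa^2+\|\tilde T-T\|^2)\,t^{-2-d/s}\log(2t/\kappa),&t>\kappa.
\end{cases}
\]
\end{lemma}

\begin{proof}
For $t\le\kappa$, use \eqref{eq:KT} with equal weights. Let $t>\kappa$, $u=T-\tilde T$ and $\rho=(at)^{1/s}$, where $a\le1$ is a constant fixed below. Take a maximal $\rho$-separated set $x^1,\dots,x^K$ in $\Omega$. Then $K\lesssim\rho^{-d}$, and the sets $B_j=\Omega\cap B(x^j,\rho)$ cover $\Omega$ with bounded overlap.

The Taylor polynomial $P_j$ of $u$ at $x^j$, of degree $\lceil s\rceil-1$, is within $Cat$ of $u$ on $B_j$. Let $v_j\in\R^D$ be the coefficient vector of $z\mapsto P_j(x^j+\rho z)$. Since $B_j$ contains a ball of radius $c\rho$, equivalence of norms on polynomials gives
\[
|v_j|\le C_1\big(\rho^{-d/2}\|u\|_{L^2(B_j)}+at\big),
\]
with $C_1$ independent of $a$. Round each entry of $v_j/(bt)$ toward zero to get $z_j\in\mathbb Z^D$. Fix the constant $b$ so small that replacing $v_j$ by $btz_j$ changes $P_j$ by at most $t/(2M)$ on $B_j$. Then fix $a$ so small that $Ca\le1/(2M)$ and $C_1a\le b/2$. If $z_j\ne0$, then $C_1at\le bt|z_j|/2$ and $bt|z_j|\le|v_j|$, so $t|z_j|\lesssim\rho^{-d/2}\|u\|_{L^2(B_j)}$. Hence $z=(z_1,\dots,z_K)$ satisfies
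\[
|z|^2\lesssim t^{-2-d/s}\|u\|^2 .
\]
In particular $z$ lies in a finite set that does not depend on $T$.

Each $z$ in this set defines a map $T_z$: at each point, add to $\tilde T$ the rounded polynomial of the nearest center. For the $z$ constructed above, $\|T_z-T\|_\infty\le t/M$. Give $z$ a weight proportional to $\theta^{|z|^2}$, where $\theta=\kappa^2/(2t^2)\le1/2$. The normalizing sum is at most $(1+4\theta)^{DK}$. So $\log(1/\pi_z)\le|z|^2\log(1/\theta)+4\theta DK$, as required.
\end{proof}

At scales above the noise level, a net of output maps would cost too much. We instead fit the output separately for each candidate $h'$ for $h$.

\begin{lemma}\label{lem:link}
Let Assumption \ref{as:reg} hold and put $A=5M+5$. For $t\in(0,1]$ define
\[
\omega(x,t)=\mu\{x':|h(x')-h(x)|\le t\},\qquad\eta(t)=\int e^{-m\omega(x,t)/10}\,d\mu(x).
\]
\begin{enumerate}
\item Let $t\ge\sigma$ and let $h':\Omega\to\R$ be measurable. Let $F(x)$ be a median of those $Y_i$, $i\le m$, with $|h'(X_i)-h'(x)|\le3t$, or zero if there are none. Then
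\[
\E\,\mu(|F-f|>At)\lesssim\mu(|h'-h|>t)+\mu(|f-g\circ h|>t)+\eta(t).
\]
\item For any $\tau>0$ and $t_j=2^j\tau$, we have $\sum_{t_j\le1}t_j^2\eta(t_j)\lesssim m^{-1-2/d}$, with an extra factor $\log(2m)$ if $d=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $U=\{|h'-h|>t\}\cup\{|f-g\circ h|>t\}$, and define the windows $V(x)=\{|h-h(x)|\le t\}$ and $W(x)=\{|h'-h'(x)|\le3t\}$. We use an averaging inequality in the style of \cite{Stone77}:
\[
\int\frac{\mu(U\cap V(x))}{\mu(V(x))}\,d\mu(x)=\int_U\int_{V(x')}\frac{d\mu(x)}{\mu(V(x))}\,d\mu(x')\le2\mu(U).
\]
To see the last step, split $V(x')$ according to the sign of $h-h(x')$. If $x$ lies in one part, then $V(x)$ contains that whole part, so each part contributes at most one to the inner integral. The same inequality holds for $W$.

By Markov's inequality, every $x$ outside a set of measure at most $33\mu(U)$ satisfies
\[
x\notin U,\qquad\mu(U\cap V(x))\le\mu(V(x))/8,\qquad\mu(U\cap W(x))\le\mu(W(x))/8.
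\]
Fix such an $x$. Since $V(x)\setminus U\subset W(x)$, we have $\mu(W(x))\ge\frac78\omega(x,t)$. For $x'\in W(x)\setminus U$ we have $|h(x')-h(x)|\le5t$, so $|f(x')-f(x)|\le(5M+2)t$. By Chebyshev's inequality, given $X_i\in W(x)$, the label $Y_i$ is within $At$ of $f(x)$ with probability at least $1-\frac18-\frac19>\frac34$.

Give observation $i$ the value $-1$ if $X_i\in W(x)$ and $|Y_i-f(x)|\le At$, the value $0$ if $X_i\notin W(x)$, and the value $1$ otherwise. If $|F(x)-f(x)|>At$, these values have a nonnegative sum. By \eqref{eq:vote}, this has probability at most $(1-\mu(W(x))/8)^m\le e^{-m\omega(x,t)/10}$. Now integrate over $x$.

2) Let $v(x)=\min\{\mu(h\le h(x)),\mu(h\ge h(x))\}$, so that $\mu(v\le y)\le2y$. We claim that
\begin{equation}\label{eq:iso}
\omega(x,t)\gtrsim\max\{t^d,\ t\,v(x)^{1-1/d}\}.
\end{equation}
The first bound holds because $h$ is Lipschitz. If $\omega>v/2$, it implies the second, since $\omega=\omega^{1/d}\omega^{1-1/d}$. If $\omega\le v/2$, let $\zeta$ be $(h-h(x))/t$ truncated to $[-1,1]$. Each of the sets $\{\zeta=1\}$ and $\{\zeta=-1\}$ has $\mu$-measure at least $v/2$. The Sobolev--Poincar\'e inequality on $\Omega$ then gives
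\[
v^{1-1/d}\lesssim\inf_{z\in\R}\|\zeta-z\|_{L^{d/(d-1)}}\lesssim\|\nabla\zeta\|_{L^1}\lesssim\omega/t .
\]
This proves \eqref{eq:iso}. Summing over $j$ with each of its two bounds, and then integrating over $x$, we find
\[
\sum_{t_j\le1}t_j^2\eta(t_j)\lesssim\int\min\{m^{-2/d},m^{-2}v^{-2+2/d}\}\,d\mu\le2\int_0^1\min\{m^{-2/d},m^{-2}y^{-2+2/d}\}\,dy .
\]
Splitting the last integral at $y=1/m$ gives the result.
\end{proof}

\section{Minimax Sample Complexity of Transfer Learning}\label{sc3}

We now add the remaining conditions of the model in \cite{CGTW}.

\begin{assump}\label{as:exact}
We have $f=g\circ f_S\circ T$ with $g$ nondecreasing. On $\Omega$, the model $f_S$ is continuously differentiable and $|\nabla f_S|\ge1/M$.
\end{assump}

Being nondecreasing, $g$ is the optimal transport map from the law of $f_S(X_S)$ to that of $f(X_T)$. Define the minimax risk
\[
R(m,n,\sigma)=\sup_{f_S}\ \inf_{\hat f}\ \sup_{p,\,q,\,g,\,\text{noise}}\E\|\hat f-f\|,
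\]
where the suprema are subject to Assumptions \ref{as:reg}, \ref{as:ot} and \ref{as:exact}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\alpha>0$, $n\ge m\ge6$ and $\sigma\in[0,1]$, and let $r$ be given by \eqref{eq:rate}. If $d\ge3$ and $d\ne2s$, then
\[
R(m,n,\sigma)\asymp r(\kappa_n).
\]
In the remaining cases the lower bound is unchanged. The upper bound then holds with an extra factor $\sqrt{\log m}$ if $d=2s$, and $(\log n)^{3/2}$ if $d=2$.

The upper bound is attained by an estimate $\hat g\circ f_S\circ\hat T$ with $\hat g$ nondecreasing and $\hat T$ the gradient of a convex function. The lower bound holds even for Gaussian noise and a known uniform $q$.
\end{theorem}

Since $\kappa_m^{1-d/(2s)}m^{-1/2}=m^{-(2\alpha+1)/(2\alpha+d)}$, taking $n=m$ gives the following.

\begin{corollary}\label{cor}
Let $d\ge3$ and $\alpha\ne d/2-1$. Then
\[
R(m,m,0)\asymp
\begin{cases}
m^{-\frac{\alpha+1}d},&\alpha<\frac d2-1,\\[2pt]
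m^{-\frac{2\alpha+1}{2\alpha+d}},&\frac d2-1<\alpha\le\frac{d^2}{2(d-2)},\\[2pt]
m^{-\frac12-\frac1d},&\alpha>\frac{d^2}{2(d-2)}.
\end{cases}
\]
For fixed $\sigma>0$, we have $R(m,m,\sigma)\asymp m^{-\frac{\alpha+1}{2\alpha+d}}+m^{-\frac13}$, with constants depending also on $\sigma$.
\end{corollary}

The last assertion also holds for $\alpha=d/2-1$, by \eqref{eq:first} below. The upper bound in the theorem comes from a more general statement, in which the factorization of $f$ need only be approximate.

\begin{proposition}\label{prop:upper}
Let Assumption \ref{as:reg} hold and put $\Delta=\|f-g\circ f_S\circ T\|$. Let $\tilde T$ be independent of $m\ge3$ labeled pairs, with $\|\tilde T\|_{\C^s}\le M$ and $\E\|\tilde T-T\|^2\lesssim\kappa^2$ for a known $\kappa\in(0,1]$. Then there is an estimate $\hat f$, which does not use $\Delta$, such that
\[
\E\|\hat f-f\|^2\lesssim\Delta^2+r(\kappa)^2 .
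\]
If $d=2$ or $d=2s$, multiply $r(\kappa)^2$ by $\log m$.
\end{proposition}

\begin{proof}
Take three disjoint blocks of $\lfloor m/3\rfloor$ labeled pairs. Let $\tau>0$, with $\sigma\le\tau\le1$, be chosen later. Put $t_j=2^j\tau$, and let $J\ge0$ be the first index with $t_J\ge1$. We leave implicit the logarithm that Lemma \ref{lem:link} contributes when $d=2$.

\smallskip\noindent\fbox{Errors above $\tau$}
For each $j<J$, take a weighted finite family $(T_k,\pi_k)$ depending only on $\tilde T$, to be specified. Using the first block, form the median $F_k$ of Lemma \ref{lem:link} with $t=t_j$ and $h'=h_k:=f_S\circ T_k$. Using the second block, select $\hat f_j$ among the $F_k$ by part 1) of Lemma \ref{lem:select}, with $w=At_j$. For any index $k(j)$ determined by $(T,\tilde T)$, the two lemmas give
\begin{equation}\label{eq:level}
\E\,\mu(|\hat f_j-f|>5At_j)\lesssim\mu(|f-g\circ h|>t_j)+\eta(t_j)+\E\Big[\mu(|h_{k(j)}-h|>t_j)+\frac1m\log\frac1{\pi_{k(j)}}\Big].
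\end{equation}
Here $\eta$ is computed with the block size. The same two blocks serve for all $j$.

Set $\hat f_J=0$, and let $I_j(x)$ be the closed interval with center $\hat f_j(x)$ and radius $5At_j$. Note that $f(x)\in I_J(x)$. Let $\bar f(x)$ be the midpoint of $\bigcap_{i=j}^JI_i(x)$, for the smallest $j$ making this set nonempty.

Let $j^*$ be the smallest index such that $f(x)\in I_i(x)$ for all $i\ge j^*$. Then $\bar f(x)\in I_{j^*}(x)$, so $|\bar f(x)-f(x)|\le10At_{j^*}$. If $j^*>0$, then $f(x)\notin I_{j^*-1}(x)$. Therefore $e:=(|\bar f-f|-10A\tau)_+$ satisfies
\[
e^2\le(20A)^2\sum_{j<J}t_j^2\,\mathbf 1\{|\hat f_j-f|>5At_j\}.
\]
For any function $u$ we have $\sum_jt_j^2\mu(|u|>t_j)\lesssim\|u\|^2$. With \eqref{eq:level} and part 2) of Lemma \ref{lem:link}, this gives $\E\|e\|^2\lesssim\Delta^2+m^{-1-2/d}+(a)$, where
\[
(a):=\sum_{j<J}t_j^2\,\E\Big[\mu(|h_{k(j)}-h|>t_j)+\frac1m\log\frac1{\pi_{k(j)}}\Big].
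\]

\smallskip\noindent\fbox{Errors below $\tau$}
Let $\mathcal N$ be a finite set of input maps. Let $\mathcal G$ be a $\delta$-net of the output maps in Assumption \ref{as:reg}, with $\delta=(\tau^2/m)^{1/3}$ and $\log|\mathcal G|\lesssim1/\delta$. For $(g',T')\in\mathcal G\times\mathcal N$, truncate $g'\circ f_S\circ T'$ pointwise to $[\bar f-10A\tau,\bar f+10A\tau]$. Truncation increases the pointwise distance to $f$ by at most $e$.

Using the third block, select $\hat f$ among these functions by part 2) of Lemma \ref{lem:select}, with equal weights and $w=20A\tau$. We obtain
\begin{equation}\label{eq:ab}
\E\|\hat f-f\|^2\lesssim\Delta^2+m^{-1-2/d}+(\tau^2/m)^{2/3}+(a)+(b),
\end{equation}
where
\[
(b):=\E\min_{T'\in\mathcal N}\|T'-T\|^2+\frac{\tau^2}m\log|\mathcal N|.
\]
We make one of two choices, according to which entry of the minimum in \eqref{eq:rate} is smaller.

\smallskip\noindent\fbox{First entry}
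Let $\mathcal N$ and all the families consist of $\tilde T$ alone, and let $\tau=\max(\sigma,1/m)$. Then $(a)+(b)\lesssim\E\|\tilde T-T\|^2\lesssim\kappa^2$. Also $(\tau^2/m)^{2/3}\le(\sigma^2/m)^{2/3}+m^{-2}$, and $m^{-2}\le m^{-1-2/d}$. Thus
\begin{equation}\label{eq:first}
\E\|\hat f-f\|^2\lesssim\Delta^2+\kappa^2+m^{-1-2/d}+(\sigma^2/m)^{2/3}.
\end{equation}

\smallskip\noindent\fbox{Second entry}
Let $\tau=\max(\sigma,m^{-s/d})$. At scale $t_j$, use the family and the index $k(j)$ of Lemma \ref{lem:code}. Then $|h_{k(j)}-h|\le t_j$ everywhere, so
\[
(a)\lesssim\frac1m\sum_{t_j\le\kappa}t_j^{2-d/s}+\frac{\kappa^2}m\sum_{t_j>\kappa}t_j^{-d/s}\log\frac{2t_j}\kappa\lesssim m^{-2s/d}+\frac{\kappa^{2-d/s}}m .
\]
Here the first sum is geometric and runs over $t_j\in[m^{-s/d},\kappa]$. If $d=2s$, it instead has $O(\log m)$ equal terms.

Let $\mathcal N$ be a net of the $\C^s$ ball with radius $(\tau^2/m)^{s/(2s+d)}$. By \eqref{eq:KT},
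\[
(b)\lesssim(\tau^2/m)^{\frac{2s}{2s+d}}\le(\sigma^2/m)^{\frac{2s}{2s+d}}+m^{-2s/d}.
\]
Finally, $(m^{-1-2s/d})^{2/3}=(m^{-2s/d})^{2/3}(m^{-2})^{1/3}$, so $(\tau^2/m)^{2/3}\le(\sigma^2/m)^{2/3}+m^{-2s/d}+m^{-2}$. Substituting in \eqref{eq:ab} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\fbox{Upper bound}
Reserve $\lfloor m/2\rfloor$ labeled pairs for Proposition \ref{prop:upper}. At least $n/2$ target inputs remain, and we use them with the source inputs in Lemma \ref{lem:pilot}. Apply the proposition with $\kappa=\kappa_n$. If $d=2$, take $\kappa=\kappa_n\log n$ and use $r(\kappa)\le r(\kappa_n)\log n$.

To obtain the stated form, fix a finite $r(\kappa_n)$-net in $L^2$ of the admissible models $g\circ f_S\circ T$, consisting of such models. Return its element nearest to $\hat f$. The error is at most $2\|\hat f-f\|+r(\kappa_n)$.

\smallskip\noindent\fbox{Reduction to testing}
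For the lower bound, write $\kappa=\kappa_n$, and take $q\equiv1$ and $N(0,\sigma^2)$ noise. We use Assouad's method \cite[Chapter 2]{Tsy}. Consider models $(p_\epsilon,f_\epsilon)$, $\epsilon\in\{0,1\}^K$, with a common $f_S$, and disjoint sets $Q_1,\dots,Q_K$. Suppose that $f_\epsilon$ on $Q_j$ depends only on $\epsilon_j$, and that its two versions have squared $L^2(Q_j)$ distance at least $\gamma$. Suppose also that changing one bit changes the law of the data by at most $1/2$ in total variation. Then every $\hat f$ satisfies
\begin{equation}\label{eq:assouad}
\max_\epsilon\E_\epsilon\|\hat f-f_\epsilon\|\ge\sqrt{K\gamma}/8 .
\end{equation}
Indeed, guess each bit by the version nearer to $\hat f$. For uniformly random $\epsilon$, the number $N$ of wrong guesses has mean at least $K/4$, and $\|\hat f-f_\epsilon\|\ge\sqrt{N\gamma}/2\ge N\sqrt{\gamma/K}/2$.

The squared Hellinger distance is subadditive over independent observations. So the total variation condition holds if, for a small constant $c_0$ and all $\epsilon,\epsilon'$ differing in one bit,
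\begin{equation}\label{eq:close}
n\|p_\epsilon-p_{\epsilon'}\|^2+m\int_\Omega\min\Big\{1,\frac{(f_\epsilon-f_{\epsilon'})^2}{\sigma^2}\Big\}\le c_0 .
\end{equation}
When $\sigma=0$, the integrand means $\mathbf 1\{f_\epsilon\ne f_{\epsilon'}\}$.

Fix a smooth $\beta:\R\to[0,1]$, compactly supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Put $\chi(z)=\prod_i\beta(z_i)$ and $\Psi(z)=z_2\chi(z)$. In a fixed cube inside the interior of $\Omega$, place a grid of $K\asymp\rho^{-d}$ cubes $Q_j$ with small side $\rho$ and centers $x^j$. As in \cite{HR}, we perturb the identity by gradients of bumps:
\begin{equation}\label{eq:bumps}
T_\epsilon(x)=x+t\sum_j\epsilon_j(\nabla\Psi)\Big(\frac{x-x^j}\rho\Big),\qquad t=a\rho^s,\qquad p_\epsilon=\det DT_\epsilon .
\end{equation}
The supports are disjoint, so $\|T_\epsilon-\mathrm{id}\|_{\C^s}\lesssim a$, $\|p_\epsilon-1\|_{\C^\alpha}\lesssim a$ and $|p_\epsilon-1|\lesssim\rho^\alpha$. For a small constant $a$, the map $T_\epsilon$ is the gradient of a strongly convex function and maps each $Q_j$ onto itself. It is therefore the optimal map from $p_\epsilon$ to $q$, and the triple is admissible. The first term of \eqref{eq:close} is $O(n\rho^{2\alpha+d})$. It is at most $c_0/2$ whenever $\rho\le c\kappa^{1/s}$. Here and below, $c$ is a sufficiently small constant.

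\smallskip\noindent\fbox{The input map}
Take $f_S(y)=y_1$, $g(z)=z$, and $\rho=c\,r_1^{1/s}$, where
\[
r_1=\min\big\{\kappa,\ \max\{m^{-s/d},(\sigma^2/m)^{s/(2s+d)}\}\big\}.
\]
Changing bit $j$ changes $f_\epsilon$ by $\pm t(\partial_1\Psi)((x-x^j)/\rho)$. So $\gamma\asymp t^2\rho^d$, and the second term of \eqref{eq:close} is $\lesssim m\rho^d\min\{1,\rho^{2s}/\sigma^2\}\le c^d$. By \eqref{eq:assouad}, $R\gtrsim t\asymp r_1$.

\smallskip\noindent\fbox{The product term}
If $\kappa\le m^{-s/d}$, the minimum in \eqref{eq:rate} equals $r_1$. Otherwise it is at most $2r_1+\kappa^{1-d/(2s)}m^{-1/2}$, and we must show that $R\gtrsim\kappa^{1-d/(2s)}m^{-1/2}$. We choose $f_S$ and $g$ so that each displacement, which has size of order $\kappa$, affects the labels only on a set of volume of order $1/m$.

Let $\rho=c\kappa^{1/s}$ and $w=cm^{-1/d}/10$, so that $w\le\rho/10$. Since $n\ge m$ and $d\ge2$, we have $\kappa\le m^{-1/d}$, and hence $t\le10aw$. For small $a$, both $t$ and $\|T_\epsilon-\mathrm{id}\|_\infty$ are at most $w/8$. On $\Omega$ define
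\[
f_S(y)=y_1+bt\sum_j\chi\Big(\frac{y-x^j}w\Big)\cos\frac{\pi(y_2-x^j_2)}t .
\]
For a small constant $b\le1$ we have $1/2\le|\nabla f_S|\le3/2$. Moreover $|f_S(T_\epsilon x)-x_1|\le w/4$ everywhere. Let $g(0)=0$, and let $g$ have slope one on $\bigcup_j[x_1^j-w,x_1^j+w]$ and slope zero elsewhere. For $x\in Q_j$ we make three observations.
\begin{itemize}
\item If $|x_1-x_1^j|>\rho/4$, then $g$ is constant on $[x_1-w/4,x_1+w/4]$. So $f_\epsilon(x)=g(x_1)$.
\item If $|x_1-x_1^j|\le\rho/4$, then $\partial_1\Psi$ vanishes at $(x-x^j)/\rho$, so $(T_\epsilon x)_1=x_1$. If also $|x-x^j|_\infty>w$, then $T_\epsilon x$ lies outside the supports of the oscillating terms. Again $f_\epsilon(x)=g(x_1)$.
\item If $|x-x^j|_\infty\le w/8$, then $T_\epsilon$ only adds $\epsilon_jt$ to the second coordinate, and
\[
f_\epsilon(x)=g(x_1)+(-1)^{\epsilon_j}\,bt\cos\frac{\pi(x_2-x_2^j)}t .
\]
\end{itemize}
By the first two observations, the second term of \eqref{eq:close} is at most $m(2w)^d\le c^d$. By the third and $t\le w/8$, we may take $\gamma\asymp t^2w^d$. Thus $R^2\gtrsim\rho^{-d}t^2w^d\asymp\kappa^{2-d/s}/m$.

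\smallskip\noindent\fbox{The output map}
Now let $p\equiv1$ and $T=\mathrm{id}$. If $\sigma>0$, take $f_S(y)=y_1$ and $\rho=c(\sigma^2/m)^{1/3}$. Let $z_1,\dots,z_K$, with $K\asymp1/\rho$, be the distinct first coordinates of the grid centers. Put $g_\epsilon(z)=z+a\rho\sum_j\epsilon_j\beta((z-z_j)/\rho)$, which is nondecreasing for small $a$. For the sets $Q_j$ use the slabs $\Omega\cap\{|x_1-z_j|<\rho/2\}$. Then $\gamma\asymp\rho^3$, and the left side of \eqref{eq:close} is $\lesssim m\rho^3/\sigma^2=c^3$. Hence $R\gtrsim(\sigma^2/m)^{1/3}$.

Lastly, for any $\sigma$, let $w=cm^{-1/d}$ and choose a point $x^0$ at distance $w$ from $\Omega$. The model $f_S(y)=|y-x^0|$ is smooth on $\Omega$, with $|\nabla f_S|=1$. Take $K=1$, $g_0=0$ and $g_1(z)=-\min\{3w,(3w-z)_+\}$. The two target models agree outside $B(x^0,3w)$, so \eqref{eq:close} holds. They differ by at least $w$ on $\Omega\cap B(x^0,2w)$, which has volume $\gtrsim w^d$. Hence $R\gtrsim w^{1+d/2}\asymp m^{-1/2-1/d}$.

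The four lower bounds together give $R\gtrsim r(\kappa_n)$.
\end{proof}

\noindent{\bf Remarks on Theorem \ref{thm:main}.}

\emph{Comparison with \eqref{eq:old}.} Each noise-free exponent in Corollary \ref{cor} exceeds $(\alpha+1)/(2\alpha+d)$. For $d=10$ and $\alpha=5$, for example, the error falls from $m^{-3/10}$ to $m^{-11/20}$, while the benchmark for direct learning is $m^{-1/10}$. The rate $m^{-(\alpha+1)/d}$ appears in \cite{CGTW} as a large-$d$ simplification of \eqref{eq:old}. The corollary shows that it is attained when $\sigma=0$ and $d>2\alpha+2$.

For fixed $\sigma>0$, no estimator satisfies \eqref{eq:old} uniformly if $\alpha>d-3$. On the other hand, once $n\ge m^{(2\alpha+d)/(3\alpha+3)}$, the risk is of order $m^{-1/3}$. Enough unlabeled inputs therefore remove the dimension from the exponent of $m$.

\emph{The regularity hypotheses.} Convexity of $\Omega$, the lower bounds on the densities and the bound on $\|T\|_{\C^s}$ are not listed in the theorem of \cite{CGTW}. Its proof invokes \cite[Theorem 18]{MBNW}, which concerns densities bounded below on the torus. There, for noninteger $\alpha$, the bound on $\|T\|_{\C^s}$ is automatic \cite[Section 2.2]{MBNW}. Proposition \ref{prop:upper} covers that setting: take $\Omega=[0,1]^d$, a periodic $f_S$, and for $\tilde T$ the $L^2$ projection of their estimate onto the $\C^s$ ball. If $\Omega$ is smooth and uniformly convex and $\alpha$ is not an integer, each pair of positive $\C^\alpha$ densities also gives $T\in\C^s$ \cite[Theorem 12.50]{Villani}.

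Smoothness of the densities alone cannot give \eqref{eq:old} uniformly, even for $\sigma=0$. To see this, take the maps $T_\epsilon$ in \eqref{eq:bumps} with $t=a\rho$. They are still gradients of convex functions. Let $p$ be $a\rho^\alpha\sum_j\chi(2(x-x^j)/\rho)$ plus the appropriate multiple of a fixed smooth density supported away from the grid. Each $T_\epsilon$ translates the bumps of $p$, so $p$ and $q_\epsilon=(T_\epsilon)_\#p$ are bounded in $\C^\alpha$. Take $f_S(y)=y_2$, $g(z)=z$, $n=m$ and $\rho=cm^{-1/(\alpha+d)}$. Each bump has mass at most $1/(4m)$, so one bit changes the law of the data by at most $1/2$ in total variation. The argument for \eqref{eq:assouad}, applied in $L^2(\mu)$ with $\gamma\asymp\rho^{\alpha+d+2}$, gives the lower bound $c\,m^{-(\alpha+2)/(2\alpha+2d)}$. For $d\ge3$ this is of larger order than \eqref{eq:old}.

\emph{Scope.} The risk $R$ is a worst case over pretrained models. The lower bounds for the product term and for $m^{-1/2-1/d}$ use models that depend on the sample sizes, and a particular $f_S$ may allow a smaller error. The other terms already occur for a linear $f_S$. Our estimator uses $\sigma$ and $\alpha$ and searches over large finite families, so we make no claim about adaptation or running time. We have not determined whether logarithms are needed when $d=2$ or $d=2s$.

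\end{document}
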